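\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\numberwithin{equation}{section}
\def\la{\langle}
\def\ra{\rangle}
\def\E{\mathbb{E}}
\def\FL{\mathcal{F}_L}

\title{\textbf{Lower Bounds for Gradient Regularization of Newton Method with Bregman Distances}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Newton method regularized by a Bregman distance, without momentum, for convex functions with Lipschitz Hessian on compact sets. If the scaling function is strongly convex and has Lipschitz gradient, a regularization parameter computed from the gradient is known to give the rate $O(k^{-2})$. We determine how far the second assumption can be relaxed. For the entropy on a high-dimensional simplex, the best worst-case rate of deterministic descent rules that use all past values and gradients is $\Theta(k^{-1})$. It becomes $\Theta(k^{-3/2})$ if a bound on the initial Bregman distance is known. For descent rules that use only the current point and gradient, we prove a dichotomy for separable scaling functions with a bounded, strongly convex $C^2$ kernel on $(0,1)$. The best dimension-free rate is $\Theta(k^{-2})$ if the distance satisfies a relaxed triangle inequality, and $\Theta(k^{-1})$ otherwise. The fast rate is attained by a new rule. For the functions $\|x\|_p^p$ and the same class of rules, the best constant in this rate is $\exp(\Theta(\frac1{p-1}))$ as $p\to1$. For the $\ell_1$-norm in dimension $n$, the best choice of $p\in(1,2]$ gives $\exp(\Theta(\sqrt{\ln n}))$.
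\end{abstract}

\section{Introduction}

A simple way to make the Newton method globally convergent is to penalize the length of its step. For minimizing a convex function $f$ over a set $Q$, this leads to the process
\begin{equation}\label{met}
\begin{aligned}
x_{k+1}=\arg\min_{y\in Q}\Big[&\la\nabla f(x_k),y-x_k\ra+\tfrac12\la\nabla^2f(x_k)(y-x_k),y-x_k\ra\\
&+A_k\,\rho(x_k,y)\Big],
\end{aligned}
\end{equation}
where $\rho$ is the Bregman distance of a scaling function $d$. Let the Hessian of $f$ be Lipschitz continuous with constant $L$. In the Euclidean case, the Cubic Regularization \cite{NP} corresponds to $A_k$ proportional to $L\|x_{k+1}-x_k\|$ and has the rate $O(k^{-2})$. This choice is implicit and involves the Hessian. Mishchenko \cite{M} and Doikov and Nesterov \cite{DN} found that the gradient is enough: the same rate holds for
\begin{equation}\label{sqrt}
A_k\;\sim\;\sqrt{L\|\nabla f(x_k)\|_*}.
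\end{equation}

The analysis in \cite{DN} covers composite problems and general norms, provided that $d$ is $\sigma$-strongly convex and has $1$-Lipschitz gradient. The later work \cite{S} keeps this requirement. It excludes the entropy and the functions $\|x\|_p^p$ with $p<2$, which are the standard non-Euclidean choices in first-order methods (see, e.g., \cite{BMN}). So it is natural to ask whether (\ref{sqrt}), or some better formula based on gradients, works for them too.

In this paper, we answer this question for rules that guarantee descent. For the entropy on the simplex, we obtain the following dimension-free rates (Theorems \ref{th-any} and \ref{th-ent}). The first two lines are optimal among all deterministic descent rules with the given information.
\begin{center}
\begin{tabular}{|l|c|}
\hline
Information used for choosing $A_k$ & Rate\\
\hline
All past points, values and gradients & $\Theta(k^{-1})$\\
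The same, and a fixed bound on $\rho(x_0,x^*)$ & $\Theta(k^{-3/2})$\\
Current point, gradient and Hessian & $O(k^{-2}\ln^{3/2}k)$\\
\hline
\end{tabular}
\end{center}
The first two rates are attained by sequences $A_k$ fixed in advance. Thus, for the entropy, gradients do not improve the worst-case order, while the Hessian does.

Next, we identify the property of $d$ that matters. It is the \emph{relaxed triangle inequality}
\begin{equation}\label{tri}
\rho(x,u)\;\le\;\gamma\,\rho(x,y)+\tfrac32\,\rho(y,u).
\end{equation}
Under (\ref{tri}), a new rule based on the current point and gradient has the rate $O(k^{-2})$ (Theorem \ref{th-up}). For separable $d$ with a bounded, strongly convex $C^2$ kernel on $(0,1)$, the converse holds: if (\ref{tri}) fails for every $\gamma$, no descent rule of this type has a dimension-free rate better than $1/k$ (Theorem \ref{th-dich}).

The functions $\|x\|_p^p$, $1<p\le2$, satisfy (\ref{tri}). However, formula (\ref{sqrt}) loses the rate $O(k^{-2})$ for $p<15/14$, and every descent rule of the above type pays a factor exponential in $1/(p-1)$. As a result, using these functions for the $\ell_1$-norm costs a factor $\exp(\Theta(\sqrt{\ln n}))$, instead of the usual power of $\ln n$ (Theorems \ref{th-lp} and \ref{th-norm}).

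Our lower bounds concern the process (\ref{met}), in dimension growing with $k$. They are not bounds on the oracle complexity, which is of smaller order \cite{CGM}. They do not cover non-monotone rules or adaptive searches over trial steps, as in \cite{DMN}. They do not cover momentum either: with momentum and a known bound on $\rho(x_0,x^*)$, Doikov \cite{D} obtains $O(k^{-3})$ for any strongly convex $d$. Lower bounds tied to Bregman geometry are known for first-order methods under relative smoothness \cite{DTAB,AO}, which is a different problem class. We are not aware of earlier ones for the choice of $A_k$ with a non-quadratic $d$. Condition (\ref{tri}) is related to the approximate symmetry of Bregman distances studied in \cite{BBT,K}.

\vspace{1ex}\noindent\textbf{Contents.}
Section \ref{sc-step} deals with a single step, and Section \ref{sc-up} contains the upper bounds. The entropy is treated in Section \ref{sc-ent}. In Section \ref{sc-ex}, we build a slow example for separable distances. We use it to prove the dichotomy in Section \ref{sc-dich} and to study the power functions in Section \ref{sc-lp}.

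\vspace{1ex}\noindent\textbf{Notation.}
Let $\E$ be a finite-dimensional space with a norm $\|\cdot\|$ and dual norm $\|\cdot\|_*$. We consider the problem
$$
F^*=F(x^*)=\min_{x\in Q}\big[F(x)=f(x)+\psi(x)\big],
$$
where $\psi$ is a closed convex function whose domain $Q$ is compact and has diameter $D>0$. The function $f$ belongs to the class $\FL$ of convex $C^2$ functions with
$$
\|(\nabla^2f(x)-\nabla^2f(y))h\|_*\le L\|x-y\|\,\|h\|,\qquad x,y\in Q,\quad h\in\E.
$$
In all lower bounds, $\psi$ is the indicator of $Q$, and we write $f^*$ for $F^*$.

The scaling function $d$ is continuous on $Q$ and differentiable on a subset $Q^\circ$ that contains $x_0$. Either $Q^\circ=Q$, or we work with the entropy $d(x)=\sum_ix^{(i)}\ln x^{(i)}$, the $\ell_1$-norm, and the indicator of the simplex
$$
\Sigma_n=\Big\{x\in\mathbb R^n_+:\ \sum_ix^{(i)}\le1\Big\}.
$$
In the latter case, $Q^\circ$ consists of the positive vectors, and the iterates stay in it. We normalize $d$ by the condition
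$$
\rho(x,y)=d(y)-d(x)-\la\nabla d(x),y-x\ra\ \ge\ \tfrac12\|y-x\|^2,\qquad x\in Q^\circ,\ y\in Q.
$$
Denote by $\Omega$ the supremum of $\rho$ over such pairs, so that $D^2\le2\Omega$. Denote by $\gamma\in[1,\infty]$ the least constant for which (\ref{tri}) holds for all $x,y\in Q^\circ$ and $u\in Q$. By the three-point identity \cite{CT},
\begin{equation}\label{three}
\rho(x,u)-\rho(x,y)-\rho(y,u)=\la\nabla d(y)-\nabla d(x),u-y\ra .
\end{equation}
In our normalization, the scaling functions of \cite{DN} have $\sigma^{-1}$-Lipschitz gradient. For them, the right-hand side of (\ref{three}) is at most $\sigma^{-2}\|y-x\|^2+\frac14\|u-y\|^2$, and hence $\gamma\le1+2\sigma^{-2}$.

\section{Properties of one step}\label{sc-step}

For $x\in Q^\circ$ and $A>0$, let $T_A(x)$ be the minimizer in $y\in Q$ of the model
$$
M_A(x,y)=f(x)+\la\nabla f(x),y-x\ra+\tfrac12\la\nabla^2f(x)(y-x),y-x\ra+A\rho(x,y)+\psi(y).
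$$
All our processes have the form $x_{k+1}=T_{A_k}(x_k)$.

\begin{definition}
A value $A>0$ is \emph{safe} for a pair $(x,g)$ if $F(T_A(x))\le F(x)$ for every $f\in\FL$ with $\nabla f(x)=g$. A \emph{gradient rule} assigns a safe value to every pair $(x,g)$ and is applied to $(x_k,\nabla f(x_k))$. It may depend on $L$, $d$, $\psi$ and the norm.
\end{definition}

The values used by the basic method of \cite{DN} are safe under the assumptions of that paper. Instead of the norm of the gradient, we will use the decrease of the first-order model,
$$
\Delta_A(x)=\max_{u\in Q}\big[\la\nabla f(x),x-u\ra+\psi(x)-\psi(u)-A\rho(x,u)\big].
$$
This is a standard measure of stationarity for proximal methods (see, e.g., \cite{KNS}). It is continuous and non-increasing in $A\ge0$.

\begin{lemma}\label{lm-step}
Let $T=T_A(x)$ and $r=\|T-x\|$. If $Lr\le A$, then
\begin{align}
F(x)-F(T)&\ge A\rho(x,T)\ \ge\ \tfrac12Ar^2,\label{dec}\\
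F(T)-F^*&\le A[\rho(x,x^*)-\rho(T,x^*)]+\tfrac12LDr^2.\label{dist}
\end{align}
If, in addition, $\gamma<\infty$, then
\begin{equation}\label{next}
\Delta_{3A/4}(T)\le\gamma\,[F(x)-F(T)].
\end{equation}
\end{lemma}

\begin{proof}
As in \cite{DN}, the optimality condition gives
\begin{equation}\label{opt}
-\nabla f(x)-\nabla^2f(x)(T-x)-A(\nabla d(T)-\nabla d(x))\in\partial\psi(T).
\end{equation}
We also have $\|\nabla f(T)-\nabla f(x)-\nabla^2f(x)(T-x)\|_*\le\frac12Lr^2$. By (\ref{three}), for all $u\in Q$,
\begin{equation}\label{basic}
\begin{aligned}
&\la\nabla f(T),T-u\ra+\psi(T)-\psi(u)\\
&\qquad\le A[\rho(x,u)-\rho(x,T)-\rho(T,u)]+\tfrac12Lr^2\|u-T\|.
\end{aligned}
\end{equation}
The left-hand side is at least $F(T)-F(u)$. Taking $u=x^*$, we get (\ref{dist}). Taking $u=x$ and using $\frac12Lr^3\le A\rho(T,x)$, we get (\ref{dec}). Finally,
$$
\tfrac12Lr^2\|u-T\|\le A\big(\tfrac12r^2+\tfrac18\|u-T\|^2\big)\le A\rho(x,T)+\tfrac14A\rho(T,u).
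$$
Together with (\ref{tri}), this bounds the right-hand side of (\ref{basic}) by $\gamma A\rho(x,T)+\frac34A\rho(T,u)$. Now (\ref{next}) follows from (\ref{dec}).
\end{proof}

\begin{lemma}\label{lm-short}
Each of the following conditions implies $L\|T_A(x)-x\|\le A$:
$$
\text{\rm(a) }A\ge LD;\qquad\text{\rm(b) }\Delta_A(x)\le\frac{A^3}{2L^2};\qquad\text{\rm(c) }F(x)-F^*<\frac{A^3}{3L^2}.
$$
In cases {\rm(a)} and {\rm(b)}, the value $A$ is safe for $(x,\nabla f(x))$.
\end{lemma}

\begin{proof}
Case (a) is clear. From (\ref{opt}) and $\nabla^2f(x)\succeq0$, we get
$$
\la\nabla f(x),x-T\ra+\psi(x)-\psi(T)\ge A\rho(x,T)+A\rho(T,x).
$$
Hence $\Delta_A(x)\ge\frac12A\|T-x\|^2$, which settles (b). If $L\|T-x\|>A$, take $y\in[x,T]$ with $\|y-x\|=A/L$. By convexity of the model,
$$
F(x)\ge M_A(x,y)\ge F(y)+\tfrac A2\|y-x\|^2-\tfrac L6\|y-x\|^3\ge F^*+\tfrac{A^3}{3L^2},
$$
so (c) fails. Conditions (a) and (b) depend on $f$ only through $\nabla f(x)$. Therefore, safety follows from (\ref{dec}).
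\end{proof}

We also need a necessary condition. It reflects the fact that an unknown Hessian can confine the step to any line.

\begin{lemma}\label{lm-test}
Let $\psi$ be the indicator of $Q$, and let $A$ be safe for $(x,g)$. If $u\in Q^\circ$ satisfies
\begin{equation}\label{line}
\la g,x-u\ra=A\la\nabla d(u)-\nabla d(x),u-x\ra,
\end{equation}
then $L\|u-x\|^3\le6\la g,x-u\ra$.
\end{lemma}

\begin{proof}
Let $u\ne x$. Choose $\ell$ with $\|\ell\|_*=1$ and $\la\ell,u-x\ra=\|u-x\|$. Choose $P\succeq0$ whose kernel is spanned by $u-x$. For $\kappa>0$, the function
$$
f_\kappa(y)=\la g,y-x\ra+\kappa\la P(y-x),y-x\ra+\tfrac L6|\la\ell,y-x\ra|^3
$$
belongs to $\FL$, and its cubic term does not enter the model at $x$. As $\kappa\to\infty$, the corresponding steps $T_\kappa$ converge to the minimizer of $\la g,\cdot\ra+A\rho(x,\cdot)$ over the intersection of $Q$ with the line through $x$ and $u$. By (\ref{line}), this minimizer is $u$. It remains to drop the quadratic term in the inequality $f_\kappa(T_\kappa)\le0$ and pass to the limit.
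\end{proof}

\section{Upper bounds for the minimization process}\label{sc-up}

Denote $F_k=F(x_k)-F^*$, $\rho_k=\rho(x_k,x^*)$ and $r_k=\|x_{k+1}-x_k\|$. An optimal point is not moved by any step, so we assume $F_k>0$. Consider the following method.
\begin{equation}\label{new}
\begin{array}{|l|}
\hline\\[-1ex]
\ \textbf{Initialization. }\text{Choose }x_0\in Q^\circ.\\[1ex]
\ \textbf{$k$th iteration ($k\ge0$).}\\[1ex]
\ \text{1). Find the root }\bar A_k>0\text{ of the equation }A^3=2L^2\Delta_A(x_k).\ \\[1ex]
\ \text{2). Set }A_k=\min\{\bar A_k,LD\}\text{ and }x_{k+1}=T_{A_k}(x_k).\\[1.5ex]
\hline
\end{array}
\end{equation}
The root exists and is unique, since $\Delta_0(x_k)\ge F_k>0$. Its computation does not involve the Hessian, and by Lemma \ref{lm-short} this is a gradient rule. In the Euclidean case with inactive constraints, $\bar A_k=\sqrt{L\|\nabla f(x_k)\|}$.

\begin{lemma}\label{lm-key}
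If $Lr_k\le A_k$, then
\begin{equation}\label{key}
\frac{F_{k+1}}{A_k}\le2(\rho_k-\rho_{k+1})+D^2\ln\frac{F_k}{F_{k+1}}.
\end{equation}
\end{lemma}

\begin{proof}
By (\ref{dist}), $F_{k+1}/A_k\le\rho_k-\rho_{k+1}+\frac12Dr_k$. Put $s=F_k/F_{k+1}-1\ge0$. We have $\frac12Dr_k\le\frac12D^2$ and, by (\ref{dec}),
$$
\frac{Dr_k}2\le\frac{F_{k+1}}{2A_k}+\frac{A_kD^2r_k^2}{8F_{k+1}}\le\frac{F_{k+1}}{2A_k}+\frac{D^2s}4.
$$
It remains to use $\min\{1,s/2\}\le\ln(1+s)$.
\end{proof}

\begin{theorem}\label{th-up}
If $\gamma$ and $\Omega$ are finite, then method (\ref{new}) satisfies
$$
F(x_k)-F^*\le\frac{4900\sqrt\gamma\,L\,\Omega^{3/2}}{k^2},\qquad k\ge1.
$$
\end{theorem}

\begin{proof}
Put $U=\sqrt\gamma L\Omega^{3/2}$ and $a_k=A_k^3/(2\gamma L^2)$. If $A_{k+1}\ge\frac34A_k$, then (\ref{next}) gives
$$
\gamma a_{k+1}\le\Delta_{A_{k+1}}(x_{k+1})\le\gamma(F_k-F_{k+1}).
$$
Otherwise, $a_{k+1}\le\frac12a_k$. In both cases, $\Phi_k=F_k+\frac12a_k$ satisfies $\Phi_k-\Phi_{k+1}\ge\frac14a_k$.

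Suppose that $\Phi_i,\dots,\Phi_{i+m}\in[\epsilon,2\epsilon]$ with $m\ge5$. Then $\sum_{l=i}^{i+m-1}a_l\le4\epsilon$. Hence $a_j\le\epsilon$ for some $j$ with $i+m-4\le j<i+m$, and so $F_j\ge\epsilon/2$. Summing (\ref{key}) over $i\le l<j$, we obtain
$$
\sum_l\frac1{A_l}\le\frac2\epsilon\,(2\Omega+D^2\ln4)\le\frac{10\Omega}\epsilon.
$$
Also, $\sum_lA_l^3\le8\gamma L^2\epsilon$. By H\"older's inequality,
\begin{equation}\label{hold}
(j-i)^4\le\Big(\sum_lA_l^{-1}\Big)^3\sum_lA_l^3\le8000\,U^2/\epsilon^2.
\end{equation}
Thus, at most $5+10\sqrt{U/\epsilon}$ values $\Phi_l$ lie in $[\epsilon,2\epsilon]$. For $\epsilon\le4U$, this is at most $20\sqrt{U/\epsilon}$.

By (\ref{dist}), $\Phi_1\le LD\Omega+\frac34LD^3\le4U$. Summing the counts over $\epsilon=2^s\Phi_k\le4U$, $s\ge0$, we get $k\le70\sqrt{U/\Phi_k}$.
\end{proof}

The next three choices do not need (\ref{tri}).

\begin{theorem}\label{th-any}
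Let $B\ge\max\{\rho(x_0,x^*),D^2\}$. Each of the following choices gives a monotone process with the stated bound for $k\ge1$. The hidden constants are absolute.
\begin{enumerate}
\item[\rm(i)] If $A_k\equiv LD$, then $F_k\le(2LD\rho_0+LD^3)/k$.
\item[\rm(ii)] Let $A_0=LD$. Then, for $s=0,1,\dots$, make $18\cdot4^s$ steps with $A=2^{1-s}L\sqrt B$. This gives $F_k=O(LB^{3/2}k^{-3/2})$.
\item[\rm(iii)] If $A_k$ solves $A=L\|T_A(x_k)-x_k\|$, then $F_k=O(LB^{3/2}(2+\ln k)^{3/2}k^{-2})$.
\end{enumerate}
\end{theorem}

\begin{proof}
In all cases $Lr_0\le A_0\le LD$. So (\ref{dist}) gives $F_1\le\frac32LB^{3/2}$ and $\rho_1\le\frac32B$.

(i) By Lemma \ref{lm-step}, $F_{l+1}\le LD(\rho_l-\rho_{l+1})+F_l-F_{l+1}$. Summing over $1\le l<k$, we get $kF_k\le2F_1+LD\rho_1$. Now apply (\ref{dist}) to $F_1$.

(ii) We show that each stage starts with a residual smaller than $A^3/(3L^2)$, where $A$ is its parameter. This is true for $s=0$. If it is true for stage $s$, then by Lemma \ref{lm-short}(c) we can apply Lemma \ref{lm-step} to all its steps. Summation gives
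$$
18\cdot4^sF_{\rm end}\le A\Big[\rho_{\rm start}-\rho_{\rm end}+\frac{DA}{3L}\Big].
$$
The terms $DA/(3L)$ of all stages sum to at most $\frac43B$. Hence the bracket is smaller than $3B$, and $F_{\rm end}<A^3/(24L^2)$, as required. The rate follows, since stage $s$ ends after $O(4^s)$ steps.

(iii) The equation has a root. Indeed, $\|T_A(x_k)-x_k\|$ is continuous in $A$, is at most $D$, and stays away from zero as $A\to0$, since $x_k$ is not optimal. We may assume $F_k\ge LB^{3/2}/k^2$. Then (\ref{key}) gives $\rho_j\le B'=B(2+\ln k)$ for $1\le j\le k$. Consider a run of these iterates with residuals in $[\epsilon,2\epsilon]$. On it, $\sum A_l^{-1}\le3B'/\epsilon$ by (\ref{key}), and $\sum A_l^3\le2L^2\epsilon$ by (\ref{dec}). We conclude by H\"older's inequality and summation over $\epsilon$, as after (\ref{hold}).
\end{proof}

\section{Lower bound for the entropy}\label{sc-ent}

In this section, $Q=\Sigma_n$, the norm is $\ell_1$, and $d$ is the entropy. A \emph{first-order rule} computes $A_k>0$ deterministically from the history
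$$
\big(x_i,f(x_i),\nabla f(x_i)\big),\qquad0\le i\le k.
$$
We call it \emph{$B$-monotone} if $f(x_{k+1})\le f(x_k)$ for all $k$, whenever $f\in\FL$ and $\rho(x_0,x^*)\le B$ for some minimizer $x^*$. The rule may depend on $L$, $B$, $n$ and the planned number of steps. Every gradient rule is $\infty$-monotone.

\begin{theorem}\label{th-ent}
Let $N\ge1$, $n=2+(4N+1)(N+1)$ and $1\le B\le\infty$. For every $B$-monotone first-order rule, there exist a convex quadratic function $f$ and a positive point $x_0\in\Sigma_n$ with $\rho(x_0,x^*)\le1$ such that
$$
f(x_N)-f^*\ \ge\ \frac{L}{14000}\min\Big\{\frac1N,\frac{\sqrt B}{N^{3/2}}\Big\}.
$$
\end{theorem}

We use a resisting oracle \cite{NY}. At every moment, some tiny coordinate is about to become large. The history does not reveal whether the Hessian will stop this coordinate or pass its motion on to another one.

\begin{proof}
By scaling, assume $L=1$. Put
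$$
r=\min\{1,\sqrt{B/N}\},\qquad\theta=\frac{1000}r,\qquad\epsilon=\frac1{2N\theta},\qquad S_j=\frac{j\theta}4.
$$
The variables are $t$, $w$, and $4N+1$ groups $(y_j,u_j)$ with $u_j\in\mathbb R^N$, $1\le j\le4N+1$. Let $v$ be a large number. All asymptotic estimates below refer to $v\to\infty$ and are uniform over the histories. The starting point is
$$
t=w=\tfrac14,\qquad y_j=e^{-vS_j},\qquad u_{jl}=1/v.
$$
We begin with the function
$$
f=\epsilon t+\sum_j\Big(-vy_j+\sum_{l=1}^Nl\,u_{jl}\Big)
$$
and add terms to it during the run. A group is \emph{open} until a term is added for it. Denote $\tau_k=\sum_{i<k}1/A_i$. We maintain the following properties, which hold for $k=0$.
\begin{itemize}
\item The points $x_0,\dots,x_k$ form the run of the rule on the current $f$, and $A_i\ge1/\theta$ for $i<k$.
\item At each $x_i$ with $i\le k$, we have $t=\frac14e^{-\epsilon\tau_i}$, $w=\frac14$, $y_j\le2v^{-2}$ and $u_{jl}\le1/v$.
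\item Group $j$ is open if and only if $S_j\ge\tau_k+\theta/4$. In this case, at each $x_i$ with $i\le k$,
\begin{equation}\label{open}
y_j=e^{v(\tau_i-S_j)},\qquad u_{jl}=v^{-1}e^{-l\tau_i}.
\end{equation}
\end{itemize}

\emph{Closing a group.} Let group $j$ be open and $k\le N$. Let $\sum_{l=0}^k\pi_lz^l$ interpolate the function $e^{-vS_j}z^{-v}$ at the nodes $z_i=e^{-\tau_i}$, $0\le i\le k$. On $[z_k,1]$, the derivatives of this function of orders $0,\dots,N$ are bounded by $(v+N)^Ne^{N^2\theta}e^{-v\theta/4}$. By Newton's interpolation formula, $\sum_l|\pi_l|$ is at most $2^{N+1}$ times this bound. Therefore, the affine function
$$
\ell_j(u_j)=\pi_0+v\sum_{l=1}^k\pi_lu_{jl}
$$
has coefficients of size $o(v^{-3})$. By (\ref{open}), $y_j=\ell_j(u_j)$ at $x_0,\dots,x_k$. To \emph{close} the group, we add to $f$ the term
$$
\tfrac12v^3\big(y_j-\ell_j(u_j)\big)^2 .
$$
It vanishes at $x_0,\dots,x_k$ together with its gradient. It is also non-negative and enters all previous models unchanged. Hence the history and the values $A_0,\dots,A_k$ are preserved. For a closed group, on the cube $[0,1]^n$ we have
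\begin{equation}\label{signs}
\frac{\partial f}{\partial u_{jl}}>0,\qquad\frac{\partial f}{\partial y_j}>0\quad\text{if }y_j\ge2v^{-2}.
\end{equation}

We compute each step by minimizing the model over the cube and checking that the result lies in $\Sigma_n$. The minimizer over the cube is positive. So the partial derivatives of the model are non-positive there, and they vanish for the coordinates smaller than one.

\emph{Case $A_k\ge1/\theta$.} Close all open groups with $S_j<\tau_{k+1}+\theta/4$. By (\ref{signs}), in the closed groups the step does not increase $u_{jl}$ and keeps $y_j\le2v^{-2}$. In the other variables $f$ is linear, and the step is the usual multiplicative update. The new point lies in $\Sigma_n$, and all the properties hold for $k+1$.

\emph{Case $A=A_k<1/\theta$, $k<N$.} We show that this is impossible. The first open group $j$ satisfies $S_j<\tau_k+\theta/2$. Close all the other open groups, put $\lambda=Ar/v$, and add
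$$
\tfrac12v^3\big(y_j-\ell_j(u_j)-\lambda(w-\tfrac14)\big)^2+\tfrac16\big(w-\tfrac14\big)_+^3 .
$$
Denote the result by $\tilde f\in\mathcal F_1$. The cubic term does not enter the models at $x_0,\dots,x_k$. So the history and $A_k$ are again preserved. All derivatives of $\tilde f$ in the variables $u$ remain positive on the cube.

By the optimality conditions, a minimizer $x^*$ of $\tilde f$ is given by $t=0$, $u=0$, $w=\frac14+\sqrt{2Ar}$, and
$$
y_j=\ell_j(0)+v^{-2}+\lambda\sqrt{2Ar},\qquad y_i=\ell_i(0)+v^{-2}\quad(i\ne j).
$$
Note that $Ar\le r^2/1000$ and $S_j\le\frac54N\theta$. A coordinate $y_i$ contributes at most $vS_iy_i^*+e^{-vS_i}$ to $\rho(x_0,x^*)$. Hence
$$
\rho(x_0,x^*)\le\tfrac14+4Ar+S_jAr\sqrt{2Ar}+o(1)\le\tfrac14+\tfrac1{250}+\tfrac{Nr^2}{16}+o(1)\le B.
$$
Thus, the rule must be monotone on $\tilde f$.

Let $x^+$ minimize the model at $x_k$ over the cube. Put $\xi=w^+-\frac14$ and $\mu=v^3(y_j^+-\ell_j(u_j^+)-\lambda\xi)$. The derivative of the model in $y_j$ is positive at $y_j=1$, so $y_j^+<1$. Therefore,
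$$
\mu=v-A\ln\frac{y_j^+}{y_j(x_k)}\ge v-Av(S_j-\tau_k)\ge\frac v2 .
$$
Also, $A\ln(4w^+)\le\lambda\mu$, with equality if $w^+<1$. In either case, $\xi>0$. Then $y_j^+\ge\frac12v^{-2}-o(v^{-3})>y_j(x_k)$, and so $\mu\le v$. It follows that $w^+\le e/4$ and $\ln(4w^+)\ge r/2$. Consequently,
$$
\xi\ge r/8,\qquad vy_j^+\le Ar\xi+o(1).
$$
The coordinates of $x^+$ sum to at most $\frac{1+e}4+o(1)<1$, so $x^+=x_{k+1}$. Now
$$
\tilde f(x_{k+1})\ge\xi\Big(\frac{\xi^2}6-Ar\Big)-o(1)\ge\frac{r^3}{5000}-o(1).
$$
On the other hand, $r^2\ge1/N$ gives $\tilde f(x_k)\le\frac\epsilon4+o(1)\le\frac{r^3}{8000}+o(1)$. This contradicts monotonicity.

So the first case occurs $N$ times, and $\tau_N\le N\theta$. Close the remaining groups. The final function is a convex quadratic. It has a minimizer with $t=0$, $w=\frac14$, $u=0$ and $y_i=\ell_i(0)+v^{-2}$, for which $\rho(x_0,x^*)\le\frac14+o(1)$. Replacing $t$ by zero in $x_N$, we see that
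$$
f(x_N)-f^*\ge\frac\epsilon4e^{-1/2}\ge\frac r{14000N}.
$$
\end{proof}

By Theorem \ref{th-any}(i),(ii), the order in $N$ is exact both for $B=\infty$ and for every fixed finite $B$. The point $x_0$ above is far from uniform. For gradient rules, Corollary \ref{cor-unif} below gives the bound $1/N$ from a uniform start as well.

\section{A slow example for separable distances}\label{sc-ex}

In this section, $d$ is a sum of strictly convex univariate kernels, and $\|x\|\ge\|x\|_\infty$. We count the coordinates from the starting point and subtract a linear function from $d$. Thus, $x_0=0$ and $\nabla d(0)=0$. Fix integers $N,\Lambda\ge1$ and a number $R>0$. Put
$$
J=2\Lambda N,\qquad\nu=\frac1{2J},\qquad\delta=\frac1{30},\qquad b_m=(1+\delta)^m .
$$
Let $K$ be the least index with $b_K\ge6\nu^{-6}$, so that $b_K\le7\nu^{-6}$.

We use $O(J\ln J)$ coordinates: a \emph{clock} $t$, a \emph{probe} $w$, \emph{triggers} $s_1,\dots,s_J$, and \emph{alarms} $y_{jm}$ with $0\le j\le J$, $0\le m\le K$. Other coordinates, if any, remain zero. The clock turns on the triggers one by one, and each trigger drives its alarms at different speeds. As a result, a long step always threatens to push some alarm into a flat part of its kernel. Lemma \ref{lm-test} then forbids this step.

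Denote by $\Pi(Y)$ the set of non-negative vectors in these coordinates with
$$
t,w\le R,\qquad s_j\le\nu R/4,\qquad\sum_{j,m}y_{jm}\le Y.
$$
We assume the following.
\begin{enumerate}
\item[(C1)] The kernels of $t$ and $w$ satisfy $1\le h''\le\Lambda$ on $[0,R]$. The kernels of $s_j$ satisfy $1\le h''\le J^2$ on $[0,\nu R/4]$.
\item[(C2)] The alarms have a common $C^1$ kernel $\phi$. For some $y_->0$ and $a=\phi'(y_-)$, we have $ay_-\le10^{-6}\nu^{15}R^2$ and $\Pi(\nu^9R^2/a)\subseteq Q$.
\end{enumerate}
Let us measure $t,w,s_j$ in units of $R$, the alarms in units of $R^2/a$, and $d$ in units of $R^2$. In these \emph{normalized variables}, (C1) and (C2) hold with $R=a=1$. Using them, put $s_0=\nu/4$, $\beta=\delta/(4y_-)$, and
$$
f_0=-\frac t{2N}+\frac{\nu^2}3\sum_{j=1}^J(t-j\nu-s_j)_+^3+\frac1{2\beta}\sum_{j=0}^J\sum_{m=0}^K(b_ms_j-\beta y_{jm})^2.
$$
Our objective is $f=\alpha R^2f_0$ with $0<\alpha\le LR/2$. In the original variables, its Hessian is Lipschitz with constant $16J\nu^2\alpha/R\le2\alpha/R$. Hence $f\in\FL$. A step for $f$ with parameter $A$ is a normalized step for $f_0$ with parameter $A/\alpha$.

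\begin{lemma}\label{lm-dyn}
Let $k\le N$, and let $A_i\ge\alpha$ for all $i<k$. Then
\begin{equation}\label{gap}
f(x_k)-f^*\ge\frac{\alpha R^2}{5N}.
\end{equation}
Moreover, in the normalized variables, $x_k\in\Pi(\nu^9)$, $w=0$, and some alarm $y$ satisfies
\begin{equation}\label{alarm}
v=-\frac{\partial f_0}{\partial y}(x_k)\ \ge\ \max\Big\{\frac15,\ 2\big(1+\delta-\phi'(y)\big)\Big\}.
\end{equation}
\end{lemma}

\begin{proof}
We work in the normalized variables, with $A_i\ge1$. Put $\tau_i=\sum_{l<i}1/A_l\le i$, and
$$
z_j=t-j\nu-s_j,\qquad v_{jm}=b_ms_j-\beta y_{jm}.
$$
The gradient $G$ of the quadratic Taylor polynomial of $f_0$ at $x_i$ has components
$$
G_t=-\frac1{2N}+\sum_jP_j,\qquad G_{s_j}=-P_j+\frac1\beta\sum_mb_mv_{jm},\qquad G_{y_{jm}}=-v_{jm}.
$$
Here $P_j$ is the linearization at $x_i$ of the convex function $\nu^2(z_j)_+^2$.

\emph{1. The iterates increase.} We prove by induction that at $x_i$ we have $w=0$ and
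\begin{equation}\label{ind}
x_i\ge0,\qquad\nabla f_0(x_i)\le0,\qquad h'(t)\le\frac{\tau_i}{2N},\qquad h'(s_j)\le\nu^2\tau_i\quad(j\ge1).
\end{equation}
This holds for $i=0$. Since $h''\ge1$ and $N\nu\le\frac14$, it implies $t\le\frac12$ and $s_j\le\frac\nu4$. Let $\bar x$ have $t=1$, $w=0$, $s_j=\frac\nu4$ and $y_{jm}=\frac{b_m\nu}{4\beta}$. Its alarms sum to at most $(J+1)\cdot31b_K\cdot30\nu y_-\le\nu^9$. So $x_i\le\bar x\in\Pi(\nu^9)$.

Let $i<k$, and minimize the model over the box $x_i\le x\le\bar x$. With $z=(z_j(x_i))_+$, on this box we have
\begin{equation}\label{P}
-\nu^4/16\ \le\ \nu^2z(z-\nu/2)\ \le\ P_j\ \le\ \nu^2(z_j)_+^2\ \le\ \nu^2.
\end{equation}
The off-diagonal entries of $\nabla^2f_0$ are non-positive, and $\nabla f_0(x_i)\le0$. Hence, on each lower face of the box, the corresponding derivative of the model is non-positive. On each upper face it is non-negative:
\begin{itemize}
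\item for $t=1$, it is at least $-\frac1{2N}-\frac{J\nu^4}{16}+1-\frac{N-1}{2N}>0$;
\item for $s_j=\frac\nu4$, we have $v_{jm}\ge0$, so it is at least $-\nu^2+\frac\nu4-(N-1)\nu^2\ge0$;
\item for an alarm, it is at least $-v_{jm}\ge0$.
\end{itemize}
Thus, the minimizer over the box is a stationary point of the model. So it equals $x_{i+1}$, and
\begin{equation}\label{stat}
\nabla d(x_{i+1})-\nabla d(x_i)=-G(x_{i+1})/A_i\ \ge\ 0.
\end{equation}
In particular, $v_{jm}\ge0$ and $P_j\ge0$ at $x_{i+1}$. This gives the last two bounds in (\ref{ind}). By (\ref{P}), the components of $\nabla f_0(x_{i+1})$ for the triggers and alarms do not exceed those of $G(x_{i+1})$. The clock component is negative, since $J\nu^2\le\frac1{4N}$. This completes the induction. By the same bound and (C1), the clock advances at step $i$ by at least $\nu/A_i$.

We have $f_0(x_k)\ge-\frac1{4N}$. At the point with $t=1$, $y_{0m}=b_ms_0/\beta$, and zeros elsewhere, $f_0\le-\frac1{2N}+\frac1{24N}$. This proves (\ref{gap}).

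\emph{2. A recent trigger.} We claim that there is an index $j\ge0$ such that $s_j(x_k)\ge\nu^6/2$, while $s_j$ and all $y_{jm}$ vanish at $x_{i+1}$ whenever $\tau_i\le\tau_k-4$.

If $\tau_k<4$, take $j=0$. Otherwise, let $t(\tau)$ interpolate the clock values linearly between the times $\tau_i$. Its slope is at least $\nu$. Take the least $j\ge1$ with $j\nu\ge t(\tau_k-4)$. Then $j\le J$.

If $\tau_i\le\tau_k-4$, then $P_j\equiv0$ at step $i$. By (\ref{stat}), neither $s_j$ nor its alarms move. If $\tau_i\ge\tau_k-2$, then $z_j(x_i)\ge\frac34\nu$, and $P_j\ge\frac3{16}\nu^4$ by (\ref{P}). At the same time,
$$
\frac1\beta\sum_mb_mv_{jm}\le120y_-\cdot\frac\nu4\cdot16b_K^2\le\frac{\nu^4}{16}.
$$
The sum of $1/A_i$ over the latter steps is at least one. Hence $h'(s_j)\ge\nu^4/8$ at $x_k$, and $s_j\ge\nu^4/(8J^2)=\nu^6/2$.

\emph{3. Choice of the alarm.} For this $j$, put $s=s_j(x_k)$ and $I=\sum_{i<k}s_j(x_{i+1})/A_i$. By the claim, $I\le4s\le1$. Take the largest $m\le K$ with $b_mI\le1$, and let $y=y_{jm}(x_k)$. By (\ref{stat}),
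$$
\phi'(y)=b_mI-\beta\sum_{i<k}y_{jm}(x_{i+1})/A_i\le1 .
$$
Hence $y\le y_-$ and $\beta y\le\delta/4$. Using the claim again, we get
$$
\phi'(y)\ge b_mI-\delta,\qquad v\ge b_ms-\delta/4.
$$
If $m=K$, then $v\ge3-\delta/4\ge2(1+\delta)$. Otherwise, $b_mI\ge1-\delta$. Then $\phi'(y)\ge1-2\delta$ and $v\ge\frac{1-2\delta}4\ge\frac15=6\delta$. In both cases, (\ref{alarm}) holds.
\end{proof}

\begin{theorem}\label{th-ex}
Assume {\rm(C1)} and {\rm(C2)}. Suppose that for some $y_+$,
\begin{equation}\label{flat}
ay_+\ge11\Lambda R^2,\qquad\phi'(y_+)\le(1+\delta)a,\qquad\Pi(y_+)\subseteq Q.
\end{equation}
Then there is $f\in\FL$ such that, for every choice of values $A_k$ that are safe for $(x_k,\nabla f(x_k))$,
$$
f(x_N)-f^*\ge\frac{LR^3}{120\Lambda N}.
$$
\end{theorem}

\begin{proof}
Take $\alpha=LR/(24\Lambda)$. By (\ref{gap}), it is enough to show that $A_k\ge\alpha$ for all $k<N$. Let $k$ be the first index for which this fails, and take the alarm $y$ from (\ref{alarm}). In the normalized variables, consider the points
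$$
u=x_k+e_w+\lambda e_y,\qquad0\le\lambda\le2\Lambda/v\le10\Lambda.
$$
They belong to $\Pi(y_+)$. Up to a positive factor, the difference of the two sides of (\ref{line}) is
$$
\lambda v-\frac{A_k}\alpha\Big[h'(1)+\lambda\big(\phi'(y+\lambda)-\phi'(y)\big)\Big]\ \ge\ \frac{\lambda v}2-\Lambda .
$$
It is negative at $\lambda=0$, so it vanishes for some $\lambda\le2\Lambda/v$. In the original variables, $\|u-x_k\|\ge R$. Lemma \ref{lm-test} now gives $LR^3\le12\Lambda\alpha R^2=\frac12LR^3$, a contradiction.
\end{proof}

Note that the safe values in this theorem may be selected with full knowledge of $f$.

\begin{corollary}\label{cor-unif}
Consider the entropy on $\Sigma_n$ and $x_0=\frac1{2n}(1,\dots,1)$. For every $N\ge1$, there are $n\le(N+1)^{O(1)}$ and $f\in\FL$ such that every gradient rule has $f(x_N)-f^*\ge10^{-6}L/N$.
\end{corollary}

\begin{proof}
Take $\Lambda=8$, $R=y_+=\frac18$, and $n$ divisible by $4J$. Let $t$ and $w$ be the sums over two blocks of $n/4$ coordinates. Let each $s_j$ be the sum over a further block of $n/(4J)$ coordinates. The alarms are single coordinates among the remaining ones. By symmetry, the iterates are constant on the blocks, and we choose the points $u$ in the same form. For such vectors, $\rho$ and the $\ell_1$-distance coincide with those of the block sums. So the preceding proofs apply.

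The blocks have initial masses $\frac18$ and $\frac1{8J}$, which gives (C1). Here $\phi'(y)=\ln(1+2ny)$. Put $a=\phi'(y_+)/(1+\delta)$, so that $ay_-\le n^{-1/31}\ln n$. Conditions (C2) and (\ref{flat}) hold once $n$ exceeds a fixed power of $N+1$.
\end{proof}

\section{Necessity of the triangle inequality}\label{sc-dich}

Let $h\in C^2(0,1)$ be bounded, with $h''\ge1$. Denote by $\gamma(h)$ its constant in (\ref{tri}) on $(0,1)$. Consider $d(x)=\sum_ih(x^{(i)})$ with the Euclidean norm, and define
$$
\mathcal E_h(k)=\sup_{n,\,Q}\ \inf_{\text{gradient rules}}\ \sup_{f\in\FL,\ x_0\in Q}\ \frac{f(x_k)-f^*}{L\,\Omega^{3/2}}.
$$
Here $Q$ ranges over the compact convex subsets of $(0,1)^n$ with more than one point.

\begin{theorem}\label{th-dich}
If $\gamma(h)<\infty$, then $\mathcal E_h(k)=\Theta(k^{-2})$. If $\gamma(h)=\infty$, then $\mathcal E_h(k)=\Theta(k^{-1})$. The hidden constants depend only on $h$.
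\end{theorem}

\begin{proof}
Inequality (\ref{tri}) can be summed over the coordinates. So the upper bounds follow from Theorems \ref{th-up} and \ref{th-any}(i).

For the first lower bound, take $Q=[\frac14,\frac34]$, $x_0=\frac14$ and $f(x)=-\epsilon x$ with $\epsilon=L/(96k^2)$. Adding $\frac L6|x-x_i|^3$ to $f$ does not change the step at $x_i$. Hence a safe step has length at most $\sqrt{6\epsilon/L}=\frac1{4k}$, and $f(x_k)-f^*\ge\epsilon/4$.

Now let $\gamma(h)=\infty$ and $N=k$. Start the clock, the probe and the triggers at $\frac14$, and take an integer $\Lambda\ge\max_{[1/4,3/4]}h''$. Then (C1) holds for every $R\le\frac12$. We will find a starting value $z$ for the alarms and numbers $y_-,y_+,R$ such that
\begin{equation}\label{goal}
R\le\tfrac12,\qquad ay_+=11\Lambda R^2,\qquad\phi'(y_+)\le(1+\delta)a,
\end{equation}
and $ay_-/R^2$ is as small as we wish. Here $\phi'(y)=h'(z+y)-h'(z)$. We are free to reverse the direction of the alarm coordinates.

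\emph{Case 1: $h'$ is unbounded.} We may assume $h'(0+)=-\infty$. For small $z$, define $a$ and $\xi=z+y_-$ by
$$
h'(\tfrac12)-h'(z)=(1+\delta)a,\qquad h'(\tfrac12)-h'(\xi)=\delta a.
$$
As $z\to0$, we have $a\to\infty$ and $\xi\to0$. Since $-\xi h'(\xi)\le h(0+)-h(\xi)\to0$, we get $ay_-\le a\xi\to0$. Take $R=\frac12$ and $y_+=11\Lambda R^2/a$. Then $z+y_+\le\frac12$ for small $z$, and (\ref{goal}) holds.

\emph{Case 2: $h'$ is bounded.} Enlarge $\Lambda$ so that $\Lambda\ge\sup h'-\inf h'$. By (\ref{three}), for every $\Gamma>0$ there are $x,y,u\in(0,1)$ with
$$
c\,(u-y)-\tfrac12\rho(y,u)>\Gamma\rho(x,y),\qquad c=h'(y)-h'(x).
$$
We may assume $x<y<u$. The left-hand side decreases in $u$ once $h'(u)>h'(y)+2c$. So we may also assume $h'(u)\le h'(y)+2c$. Define $z\in(x,y)$ by $h'(z)=h'(y)-c/2$. Then $\rho(x,y)\ge\frac c2(y-z)$, and therefore
$$
u-z\ge\tfrac\Gamma2(y-z),\qquad\phi'(u-z)\le5\phi'(y-z).
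$$
Since $(1+\delta)^{50}>5$, we can split $[y-z,u-z]$ into $50$ intervals, on each of which $\phi'$ grows by a factor of at most $1+\delta$. One of them, $[y_-,y_+]$, has $y_+/y_-\ge(\Gamma/2)^{1/50}$. Put $R^2=ay_+/(11\Lambda)\le\frac1{11}$. Then (\ref{goal}) holds, and $ay_-/R^2\to0$ as $\Gamma\to\infty$.

In both cases, Theorem \ref{th-ex} applies with $Q=\Pi(y_+)$. Since $\rho(x,u)\le\la\nabla d(u)-\nabla d(x),u-x\ra$, we have
$$
\Omega\le2\Lambda R^2+\tfrac1{16}J\Lambda\nu^2R^2+2(1+\delta)ay_+\le25\Lambda R^2.
$$
Hence $\mathcal E_h(k)\ge1/(15000\,\Lambda^{5/2}k)$.
\end{proof}

\section{Power functions}\label{sc-lp}

For $1<p\le2$, put $q=\frac p{p-1}$, and consider on $Q=\Sigma_n$ the function
$$
d_p(x)=\frac1{p(p-1)}\sum_i|x^{(i)}|^p .
$$
By H\"older's inequality, it is $1$-strongly convex on $\Sigma_n$ in the $\ell_p$-norm. Its partial derivatives lie in $[0,q]$, so $\Omega\le2q$. For the $\ell_1$-norm, we use $n^{2/q}d_p$. This factor does not change the family of steps.

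\begin{lemma}\label{lm-gam}
For $d_p$, we have $\gamma\le10^q$.
\end{lemma}

\begin{proof}
It is enough to consider $h(t)=|t|^p/p$. The Bregman distance of its conjugate is
$$
\rho^*(z,z+e)=(q-1)e^2\int_0^1(1-s)|z+se|^{q-2}ds.
$$
Put $z=h'(y)$, $c=h'(y)-h'(x)$ and $m=|z|+2|c|$. Then $\rho(x,y)=\rho^*(z,z-c)$, and
$$
\max_u\big[c(u-y)-\tfrac12\rho(y,u)\big]=\tfrac12\rho^*(z,z+2c)\le(q-1)c^2m^{q-2}.
$$
We have $|z-sc|\ge m/10$ for $s\in[0,\frac14]$ if $|z|\ge|c|/2$, and for $s\in[\frac34,1]$ otherwise. Hence $\rho(x,y)\ge\frac1{32}(q-1)c^2(m/10)^{q-2}$. By (\ref{three}), $\gamma\le1+32\cdot10^{q-2}$.
\end{proof}

For $s\in\{1,p\}$, let the class $\FL$ be defined by the $\ell_s$-norm. Denote by $C_s(p,n)$ the infimum of the constants $C$ for which some gradient rule with $d_p$ guarantees
$$
f(x_k)-f^*\le CL/k^2\qquad\text{for all }f\in\FL,\ x_0\in\Sigma_n,\ k\ge1.
$$

\begin{theorem}\label{th-lp}
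As $p\to1$ and as $n\to\infty$, respectively,
$$
\sup_nC_p(p,n)=e^{\Theta(q)},\qquad\inf_{1<p\le2}C_1(p,n)=e^{\Theta(\sqrt{\ln n})}.
$$
\end{theorem}

\begin{proof}
By Theorem \ref{th-up} and Lemma \ref{lm-gam}, $C_p(p,n)\le4900\cdot10^{q/2}(2q)^{3/2}$. For $C_1(p,n)$, we get an additional factor $n^{3/q}$, and we choose $q=\sqrt{\ln n}$. This proves the upper bounds.

Let us apply Theorem \ref{th-ex} to $d_p$ with $\Lambda=8$ and $R=y_+=\frac18$. Start $t$ and $w$ at $\frac18$, the triggers at $\frac1{8J}$, and all other coordinates at zero. Then (C1) holds and $\Pi(y_+)\subseteq Q$. We have $\phi'(y)=(q-1)y^{1/(q-1)}$. Take $y_-=(1+\delta)^{1-q}y_+$, so that $\phi'(y_+)=(1+\delta)a$ and $\frac{q-1}9\le a\le q$.

Note that $\frac1{15}\ln(1+\delta)>\frac1{500}$. Hence (C2) and (\ref{flat}) hold for all $N\le e^{q/500}$, provided that $q$ is larger than an absolute constant. For both norms, we obtain $C_s(p,n)\ge10^{-6}N$ whenever $n$ accommodates the $O(N\ln(N+1))$ coordinates of the example. This proves the first lower bound. With $N=\lfloor e^{\sqrt{\ln n}/500}\rfloor$, it also proves the second one for $q\ge\sqrt{\ln n}$.

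It remains to consider the $\ell_1$-norm with $q<\sqrt{\ln n}$. Put $m=n-1$ and $\eta=\frac18m^{(1-p)/2}$. For large $n$, we have $128\eta\le1$. Let $f(x)=-\epsilon x^{(1)}$ with $\epsilon=L/500$. Start with $x^{(1)}=\frac18$ and all other coordinates equal to $\frac1{8m}$.

Suppose that the current point $x$ has $x^{(1)}\in[\frac18,\frac14]$, while the other coordinates have their initial values. Obtain $u$ by doubling these coordinates and adding $\lambda\in[0,\eta]$ to $x^{(1)}$. Then
$$
0<\la\nabla d_p(u)-\nabla d_p(x),u-x\ra\le8\eta^2+8\lambda^2.
$$
If $\epsilon/A\ge16\eta$, then (\ref{line}) holds for some $\lambda$. For a safe $A$, Lemma \ref{lm-test} would give $L/512\le\frac34\epsilon$, which is false. So a safe step increases $x^{(1)}$ by less than $16\eta$ and leaves the other coordinates unchanged. After $\lfloor1/(128\eta)\rfloor$ steps, the residual is still at least $\frac34\epsilon$. Hence $C_1(p,n)$ is at least an absolute constant times $m^{p-1}\ge m^{1/\sqrt{\ln n}}$.
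\end{proof}

Finally, let us show that for $p$ close to one, the norm of the subgradient used in \cite{DN} cannot play the role of $\Delta_A$.

\begin{theorem}\label{th-norm}
Fix $p\in(1,2]$, and use $d_p$ with the $\ell_p$-norm. There is $c_p>0$ with the following property. For every sufficiently large $N$, there exist $n=O(N\ln N)$, $x_0\in\Sigma_n$ and $f\in\FL$ such that every process with
$$
A_k\ge\sqrt{\tfrac L3\|F'(x_k)\|_*},\qquad F'(x_k)\in\partial F(x_k),
$$
satisfies $f(x_N)-f^*\ge c_pL\,N^{-1-15/q}$.
\end{theorem}

\begin{proof}
Use $\Lambda=8$, $R=\frac18$, and the starting point from the application of Theorem \ref{th-ex} above. Define $y_-$ by $ay_-=(q-1)y_-^p=10^{-6}\nu^{15}R^2$. Then $a$ equals $N^{-15/q}$ times a constant depending on $p$. For large $N$, we have $a\le1$, and (C2) holds. Take $\alpha=La/16\le LR/2$.

Suppose that $A_i\ge\alpha$ for $i<k$. By (\ref{alarm}), some partial derivative of $f$ at $x_k$ is at most $-\alpha a/5$. The constraint $\sum_ix^{(i)}\le1$ is inactive, so all normal vectors to $\Sigma_n$ at $x_k$ are non-positive. Hence $\|F'(x_k)\|_*\ge\alpha a/5$, and $A_k\ge\sqrt{L\alpha a/15}\ge\alpha$. By induction, (\ref{gap}) holds for $k=N$.
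\end{proof}

For $p<15/14$, this is slower than $N^{-2}$. At the same time, method (\ref{new}) has the dimension-free rate $O(k^{-2})$ for every fixed $p\in(1,2]$.

\end{document}
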